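\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\widehat{\varphi}}
\newcommand{\WPDA}{\textsf{WPDA}}
\newcommand{\FPDA}{\textsf{FPDA}}
\DeclareMathOperator{\rank}{rank}

\title{A Submodular Law for Capacity Modification\\ in Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how hiring can respond to changes in the firms' capacities in a many-to-one market with strict, responsive preferences. The analysis of Gokhale, Narang, Singla and Vaish rests on two regularities: an extra seat hurts no worker under deferred acceptance, and seats above a firm's \emph{peak} stay empty. We determine how much more is true. First, we prove a family of inequalities, indexed by submodular functions, that relate any finite set of capacity vectors to the vacancies and employment they produce. Second, we show that these inequalities and the peak are complete up to scaling. Some positive integer multiple of a table of capacities, hires and employment counts arises in a market, possibly with further agents whose capacities are fixed, if and only if the table satisfies the inequalities once its above-peak capacities are normalized. Lastly, we bound from below the number of seats needed to control a match. For every large $k$ there is a monotone rule on $k$ firms with the following property: a market of any size that matches a given pair exactly when the set of expanding firms satisfies the rule must let some firm expand by more than $2^{k/262}$ seats. This holds for both deferred acceptance algorithms and for membership in some stable matching. If one firm may have a matroid constraint, then $k$ seats per firm suffice for every monotone rule.
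\end{abstract}

\section{Introduction}

In a many-to-one matching market, workers and firms rank one another and each firm has a number of seats. A matching is \emph{stable} if no worker and firm would both gain by pairing up~\cite{GS62}. Schools, hospitals and courses revise their numbers of seats from time to time, so one wants to know how the stable matchings move when the capacities do.

Gokhale, Narang, Singla and Vaish~\cite{GNSV24} take up this question, and two facts drive their structural analysis. The first, which goes back to Gale and Sotomayor~\cite{GS85}, is that an extra seat hurts no worker under either deferred acceptance algorithm. The second is that each firm has a threshold, its \emph{peak}, beyond which further seats are irrelevant. They also study a planner who adds seats in order to match a given worker-firm pair.

Both facts compare two capacity vectors at a time. One might expect that nothing more can be said, because a large market leaves a great deal of freedom. This expectation is wrong. Take fifteen firms, indexed by the edges of the complete graph on six vertices, and let each of them either add one seat or stay as it is. Suppose that a fixed pair should be matched exactly when the expanding firms contain a triangle. This requirement is monotone and concerns a single worker. It is easy to meet if one firm may use a general substitutable choice function. Yet no market with responsive preferences meets it, however many other agents it contains (Example~\ref{ex:triangle}). We identify the law that forbids this example, and show that up to scaling it is the only missing restriction on the numbers of hires.

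\subsection*{Our Contributions}

Preferences are strict and responsive except in Section~\ref{sec:matroid}. Preference lists may be incomplete.

\paragraph{A submodular law.} In Section~\ref{sec:law}, we consider a finite set of \emph{scenarios}, each with its own capacity vector. A submodular function on sets of scenarios measures how much a quantity varies across them. For every such measure, the total variation of vacancies and employment is at most the total variation of capacities (Theorem~\ref{thm:law}). The familiar monotonicity of employment is the case of two scenarios.

\paragraph{Completeness.} In Section~\ref{sec:complete}, we prove the converse. Suppose we are given the capacities and numbers of hires of some firms, and the employment counts of some groups of workers, in finitely many scenarios. If these data satisfy the law after a normalization dictated by the peak, then an integer multiple of them occurs in a market (Theorem~\ref{thm:complete}). This settles how far the trends in~\cite{GNSV24} can be strengthened for such counts, apart from restrictions that disappear under scaling.

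\paragraph{Lower bounds for matching a pair.} In Section~\ref{sec:lower}, we ask how many seats each of $k$ firms must add if the fate of a pair is to follow a prescribed monotone rule. In the worst case the answer is $2^{\Theta(k)}$, with no limit on the size of the market (Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}). It follows that exponentially many capacity vectors may have to be compared before a violation of the law shows. In Section~\ref{sec:matroid}, we turn to matroid constraints, an extension suggested in~\cite{GNSV24}, and find that one such constraint removes the exponential cost. Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Firms & Seats per firm for the worst rule & Reference\\
\midrule
All responsive & more than $2^{k/262}$ for large $k$ & Theorem~\ref{thm:lower}\\
 & at most $2^k$ & Proposition~\ref{prop:upper}\\
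One with a matroid constraint & at most $k$ & Proposition~\ref{prop:matroid}\\
One substitutable and size monotone & $1$ & Remark~\ref{rem:subs}\\
\bottomrule
\end{tabular}
\caption{Seats that each of $k$ firms must be able to add so that a pair is matched according to a prescribed monotone rule.}
\label{tab:summary}
\end{table}

\subsection*{Related Work}

\paragraph{Capacity modification.} The effect of new agents on stable outcomes is a classical subject~\cite{GS85,C91,BRR97}, and S\"onmez~\cite{S97} showed that a firm can profit from hiding seats. Recent work studies the complexity of choosing which seats or agents to add~\cite{BBHN21,BCLT22,CC23,GNSV24}. These hardness results concern the search for a good modification of a given market. Our bounds are unconditional and concern which responses any market can have.

\paragraph{Realizability.} For fixed capacities, earlier work asks which lattices~\cite{B84}, which collections of matchings~\cite{E08} and which graphs of stable pairs~\cite{E20} can occur. We know of no earlier characterization of the responses to varying capacities.

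\paragraph{Comparator circuits.} Our tools come from circuit complexity. Mayr and Subramanian~\cite{MS92} related stable matching to comparator circuits, and Feder~\cite{F95} studied it through nonexpansive networks, which is the two-scenario point of view. Submodular complexity measures and the rank measure are due to Razborov~\cite{R90,R92}. Robere, Pitassi, Rossman and Cook~\cite{RPRC16} used them to bound monotone comparator circuits, and Pitassi and Robere~\cite{PR17} found functions of $k$ variables with rank measure $2^{\Omega(k)}$. The closest work to our Theorems~\ref{thm:law} and~\ref{thm:complete} is by Robere and Zuiddam~\cite{RZ21}. They show by linear programming duality that submodular measures characterize amortized comparator circuits, and they read the dual solutions as circuits that borrow and return \emph{catalysts}. We use their duality argument.

What we add to these tools is their correspondence with capacity modification. The usual simulation of a market by a circuit reads the input again in each round, so circuit lower bounds limit only the size of the market. Theorem~\ref{thm:law} charges only the seats that vary. In the other direction, the rural hospitals theorem lets a market supply its own catalysts, and the peak accounts for firms whose capacities and vacancies both vary. Given Lemma~\ref{lem:pair}, a bound of the form $2^{\Omega(k)}$ also follows from~\cite{PR17}. We give a short direct proof with an explicit constant.

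\section{Preliminaries}

We write $\N=\{0,1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. The indicator vector of a set $A$ is $\one_A$.

\paragraph{Markets and stability.} A \emph{market} has finite sets $F$ of firms and $W$ of workers, and a capacity $c_f\in\N$ for each firm $f$. Each agent has a strictly ordered \emph{list} of acceptable partners. We assume without loss of generality that acceptability is mutual. A \emph{matching} is a set of acceptable pairs that contains each worker at most once and each firm $f$ at most $c_f$ times. A firm with $c_f$ workers is \emph{saturated}. An acceptable pair $(w,f)$ \emph{blocks} a matching if $w$ is unemployed or prefers $f$ to her firm, and $f$ is unsaturated or prefers $w$ to one of its workers. A matching is \emph{stable} if no pair blocks it. This is stability under responsive preferences, for which only the lists matter.

\paragraph{Deferred acceptance.} As in~\cite{GNSV24}, \WPDA{} and \FPDA{} denote the worker-proposing and firm-proposing algorithms. We use the following classical results.

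\begin{proposition}[\cite{GS62,MW71,R84,GS85}]\label{prop:classical}
\leavevmode
\begin{enumerate}
\item[(a)] \WPDA{} and \FPDA{} each return a stable matching that does not depend on the order of proposals.
\item[(b)] (Rural hospitals theorem.) All stable matchings of a market employ the same workers and give each firm the same number of workers.
\item[(c)] If capacities are raised, then no worker is worse off under \WPDA{}, and none is worse off under \FPDA{}.
\end{enumerate}
\end{proposition}

\paragraph{Peak.} The \emph{peak} of a firm is the largest number of workers that it obtains in a stable matching as its own capacity varies~\cite{GNSV24}. Suppose that $f$ is unsaturated in a stable matching. Then no worker on its list prefers $f$ to her outcome. Hence the matching stays stable when $c_f$ is replaced by any number that accommodates the workers of $f$. In particular, a firm is unsaturated exactly when its capacity is above its peak.

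\paragraph{Offer systems.} In an \emph{offer system}, each firm makes offers to a prefix of its list, and each worker who has an offer accepts her best one. The system \emph{clears} if each firm $f$ receives at most $c_f$ acceptances, and exactly $c_f$ unless it makes offers to its whole list. This is the standard description of stability by cutoffs.

\begin{lemma}\label{lem:offers}
A matching is stable if and only if it results from an offer system that clears.
\end{lemma}
\begin{proof}
Take a system that clears. If $w$ prefers $f$ to her outcome, then $f$ made no offer to her, so $f$ is saturated with workers it prefers to $w$. Thus no pair blocks. Conversely, take a stable matching. Let each unsaturated firm make offers to its whole list, and each saturated firm to the shortest prefix containing its workers. Every employed worker has an offer from her firm, and an offer that a worker prefers to her outcome would give a blocking pair.
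\end{proof}

\paragraph{Scenarios and tests.} Let $\Omega$ be a finite nonempty set of \emph{scenarios}. A \emph{test} is a function $\varphi:2^\Omega\to\mathbb{R}_{\ge0}$ with $\varphi(\emptyset)=\varphi(\Omega)=0$ that is submodular:
\[
\varphi(A\cup B)+\varphi(A\cap B)\le\varphi(A)+\varphi(B)\qquad\text{for all }A,B\subseteq\Omega .
\]
For $a\in\N^\Omega$, write $\{a\ge s\}$ for the level set $\{\omega\in\Omega:a(\omega)\ge s\}$, and put
\[
\ph(a)=\sum_{s\ge1}\varphi(\{a\ge s\}).
\]
This is the Lov\'asz extension~\cite{L83}. We think of it as the variation of $a$ across the scenarios. It is unchanged when a constant is added to $a$. It also satisfies $\ph(\one_A)=\varphi(A)$ and $\ph(ta)=t\,\ph(a)$ for $t\in\N$.

\begin{lemma}[\cite{L83}]\label{lem:subadd}
For every test $\varphi$ and all $a,b\in\N^\Omega$, we have $\ph(a+b)\le\ph(a)+\ph(b)$.
\end{lemma}
\begin{proof}
List the nonempty level sets of $a$ and of $b$, and repeatedly replace two incomparable sets by their union and intersection. This preserves the sum of the indicator vectors and does not raise the sum of the values of $\varphi$. It raises the sum of the squared sizes, so it ends in a chain. The nonempty members of that chain are the nonempty level sets of $a+b$.
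\end{proof}

\section{How Do Vacancies and Employment Respond to Capacities?}\label{sec:law}

Fix the agents and their lists, and let each firm $f$ have capacity $c_f(\omega)$ in scenario $\omega\in\Omega$. Let $v_f(\omega)$ be its number of empty seats in that scenario. For a worker $w$, let $E_w\subseteq\Omega$ be the set of scenarios in which she is employed. By the rural hospitals theorem, these do not depend on the choice of stable matchings.

\begin{theorem}[Submodular law]\label{thm:law}
For every test $\varphi$,
\[
\sum_{f\in F}\ph(v_f)+\sum_{w\in W}\varphi(E_w)\;\le\;\sum_{f\in F}\ph(c_f).
\]
\end{theorem}

A firm whose capacity never changes contributes nothing to the right side, and every term on the left is nonnegative. So the inequality can be applied without knowing anything about the rest of the market. To prove it, we write one inequality for each agent. Every offer and every refusal appears once on each side, and these terms cancel.

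\begin{proof}
Using Lemma~\ref{lem:offers}, choose an offer system that clears in each scenario. For an acceptable pair $(w,f)$, let $O_{fw}$ be the set of scenarios in which $f$ makes an offer to $w$. Let $R_{fw}\subseteq O_{fw}$ be the set in which she refuses it.

\emph{Workers.} Let $w$ have the list $g_1\succ\dots\succ g_d$. Put $B_0=\emptyset$ and $B_j=B_{j-1}\cup O_{g_jw}$. Since she accepts her best offer, $R_{g_jw}=B_{j-1}\cap O_{g_jw}$ and $E_w=B_d$. Submodularity gives
\[
\varphi(B_j)+\varphi(R_{g_jw})\le\varphi(B_{j-1})+\varphi(O_{g_jw}).
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:worker}
\varphi(E_w)+\sum_f\varphi(R_{fw})\le\sum_f\varphi(O_{fw}).
\end{equation}

\emph{Firms.} Let $f$ have the list $w_1\succ\dots\succ w_L$, and let $o_f(\omega)$ be its number of offers. The firm receives $c_f-v_f$ acceptances and all its other offers are refused, so
\[
o_f+v_f=c_f+\sum_w\one_{R_{fw}} .
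\]
We have $v_f(\omega)>0$ only if $o_f(\omega)=L$. Hence $\{o_f+v_f\ge s\}$ equals $O_{fw_s}$ for $1\le s\le L$, and equals $\{v_f\ge s-L\}$ for $s>L$. By Lemma~\ref{lem:subadd},
\begin{equation}\label{eq:firm}
\sum_w\varphi(O_{fw})+\ph(v_f)=\ph(o_f+v_f)\le\ph(c_f)+\sum_w\varphi(R_{fw}).
\end{equation}
Add \eqref{eq:worker} over all workers and \eqref{eq:firm} over all firms, and cancel the terms $\varphi(O_{fw})$ and $\varphi(R_{fw})$.
\end{proof}

\begin{example}[Two scenarios]\label{ex:two}
Let $\Omega=\{\mathrm{old},\mathrm{new}\}$, with $\varphi(\{\mathrm{old}\})=1$ and $\varphi(\{\mathrm{new}\})=0$. Then $\ph(a)=\max\{a(\mathrm{old})-a(\mathrm{new}),0\}$. If no capacity falls, the right side of the law is zero. So no worker becomes unemployed, and no firm's number of empty seats falls. Exchanging the two scenarios in $\varphi$ shows that the number of newly employed workers is at most the number of added seats.
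\end{example}

\section{Completeness Results}\label{sec:complete}

We now take the position of an observer who sees part of a market in several scenarios. A \emph{table} on $\Omega$ consists of capacities $c_i\in\N^\Omega$ and hires $h_i\in\N^\Omega$ with $h_i\le c_i$, for $i\in[k]$, and employment counts $e_j\in\N^\Omega$, for $j\in[q]$.

The table is \emph{realizable} if there is a market with distinct \emph{observed} firms $f_1,\dots,f_k$ and disjoint groups of workers $G_1,\dots,G_q$ such that the following holds for every $\omega$. When each $f_i$ is given capacity $c_i(\omega)$, every stable matching assigns $h_i(\omega)$ workers to $f_i$ and employs $e_j(\omega)$ members of $G_j$. The lists, and the capacities of all other firms, are the same in every scenario. A \emph{multiple} of a table is obtained by multiplying all its entries by one positive integer.

The law by itself misses a restriction that comes from the peak.

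\begin{example}[The peak is a separate restriction]\label{ex:peak}
Let a single observed firm have capacities $(1,2)$ and hires $(0,1)$ in two scenarios. Its number of empty seats is constant, so its variation is zero under every test. But the first scenario shows that the peak is $0$, so the firm cannot hire in the second.
\end{example}

To account for the peak, we raise all the above-peak capacities of a firm to a common value. Put $K_i=\max_\omega c_i(\omega)$, and define the \emph{normalized} capacities by
\[
\bar c_i(\omega)=\begin{cases}c_i(\omega)&\text{if }h_i(\omega)=c_i(\omega),\\ K_i&\text{if }h_i(\omega)<c_i(\omega).\end{cases}
\]
In Example~\ref{ex:peak}, the normalized capacities are $(2,2)$ and leave $(2,1)$ empty seats, which the law forbids.

\begin{theorem}[Completeness up to scaling]\label{thm:complete}
A table has a realizable multiple if and only if every test $\varphi$ satisfies
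\begin{equation}\label{eq:table}
\sum_{i\in[k]}\ph(\bar c_i-h_i)+\sum_{j\in[q]}\ph(e_j)\;\le\;\sum_{i\in[k]}\ph(\bar c_i).
\end{equation}
In that case the market can be chosen so that each worker lists at most three firms and each unobserved firm has capacity at most two.
\end{theorem}

\paragraph{Proof overview.} Following~\cite{RZ21}, we use Farkas' lemma to write \eqref{eq:table} as a sum of submodularity constraints. Each constraint becomes a firm with two seats. These firms may feed one another in cycles, so we do not try to follow deferred acceptance through them. We exhibit one stable matching per scenario, and the rural hospitals theorem extends the conclusion to all the others.

\begin{proof}
\emph{Necessity.} Multiplying a table by $t$ multiplies both sides of \eqref{eq:table} by $t$, so we may assume that the table itself is realizable. Normalization only raises the capacities of unsaturated firms, which keeps every stable matching stable. Apply Theorem~\ref{thm:law} to the normalized capacities. Unobserved firms contribute zero on the right. On the left, $\ph(e_j)\le\sum_{w\in G_j}\varphi(E_w)$ by Lemma~\ref{lem:subadd}, and the terms of the remaining agents can be dropped.

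\emph{Sufficiency.} Consider the real vector space with a unit vector $[A]$ for each nonempty proper subset $A$ of $\Omega$, and put $[\emptyset]=[\Omega]=0$. Define
\begin{align*}
\gamma_{AB}&=[A]+[B]-[A\cup B]-[A\cap B],\\
\delta&=\sum_{i}\sum_{s\ge1}\big([\{\bar c_i\ge s\}]-[\{\bar c_i-h_i\ge s\}]\big)-\sum_{j}\sum_{s\ge1}[\{e_j\ge s\}].
\end{align*}
The tests are exactly the vectors that have a nonnegative inner product with every $[A]$ and every $\gamma_{AB}$. By \eqref{eq:table}, each of them has a nonnegative inner product with $\delta$. Farkas' lemma over the rationals gives an integer $t\ge1$ and numbers $y_{AB},z_A\in\N$ with
\begin{equation}\label{eq:farkas}
t\delta-\sum_{A,B}y_{AB}\,\gamma_{AB}=\sum_Az_A[A].
\end{equation}
We realize the table multiplied by $t$.

\emph{Construction.} Every worker is either an \emph{inlet} or an \emph{outlet} and carries a subset of $\Omega$ as her \emph{label}. Each worker outside the groups is \emph{owned} by one firm.
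\begin{itemize}
\item The observed firm $f_i$ owns $t$ outlets with label $\{\bar c_i\ge s\}$ for each $s\in[K_i]$. It lists them in order of increasing $s$.
\item Each of these outlets has her own \emph{poacher}, a firm of capacity one. The poacher owns an inlet with label $\{\bar c_i-h_i\ge s\}$. It lists this inlet first and the outlet second.
\item For each $A,B$ there are $y_{AB}$ \emph{gates}. A gate is a firm of capacity two that owns four workers and lists them in this order: inlets with labels $A$ and $B$, an outlet with label $A\cup B$, and an outlet with label $A\cap B$.
\item The group $G_j$ consists of $t$ inlets with label $\{e_j\ge s\}$ for each $s\in[\max_\omega e_j(\omega)]$. They have no owner.
\end{itemize}
For a nonempty proper subset $A$, the coefficient of $[A]$ on the left of \eqref{eq:farkas} is the number of outlets with label $A$ minus the number of inlets with label $A$. Since $z_A\ge0$, we can assign to each such inlet a different outlet with the same label. For each assigned pair, add a \emph{relay}: a firm of capacity one that lists the outlet first and the inlet second. An inlet with label $\Omega$ gets a relay of capacity one that lists only her. An inlet with label $\emptyset$ gets no relay. The workers' lists are
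\[
\text{outlet: }\ \text{poacher}\succ\text{owner}\succ\text{relay},\qquad\qquad
\text{inlet: }\ \text{relay}\succ\text{owner},
\]
where firms that do not exist are omitted.

\emph{Correctness.} Fix a scenario $\omega$. Every owner makes offers to all its inlets, and to those of its outlets whose labels contain $\omega$. Every relay makes an offer to its outlet, if it has one, and makes an offer to its inlet when her label contains $\omega$. Every poacher also makes an offer to the outlet on its list when the label of the poacher's inlet contains $\omega$. The offers of each firm form a prefix of its list.

An inlet with label $A$ joins her relay if $\omega\in A$, and otherwise joins her owner if she has one. An outlet with label $A$ has an offer from her poacher or her owner exactly when $\omega\in A$, because $\{\bar c_i-h_i\ge s\}\subseteq\{\bar c_i\ge s\}$. Otherwise she joins her relay if she has one. It follows that each relay and each poacher receives exactly one acceptance. The number of acceptances at a gate is
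\[
(1-\one_A(\omega))+(1-\one_B(\omega))+\one_{A\cup B}(\omega)+\one_{A\cap B}(\omega)=2 .
\]
The firm $f_i$ makes $t\bar c_i(\omega)$ offers and loses $t(\bar c_i(\omega)-h_i(\omega))$ of these workers to poachers, so it hires $th_i(\omega)$ workers. If this is less than its capacity $tc_i(\omega)$, then $\bar c_i(\omega)=K_i$ and it has made offers to its whole list. Finally, exactly $te_j(\omega)$ members of $G_j$ are employed.

The system therefore clears, and by Lemma~\ref{lem:offers} it gives a stable matching with the required counts. By Proposition~\ref{prop:classical}(b), every stable matching has the same counts.
\end{proof}

\section{Adding Capacity to Match a Pair: Lower Bounds}\label{sec:lower}

A \emph{rule} on $k$ firms is a nonempty family $\Gamma$ of subsets of $[k]$ that is closed under taking supersets. Consider a market with distinct firms $f_1,\dots,f_k$, numbers $m_1,\dots,m_k\in\N$, and a pair $(w^*,f^*)$. The market may contain any number of other agents, and $f^*$ may be one of the $f_i$. For $X\subseteq[k]$, let $\I_X$ be the market obtained by adding $m_i$ seats to $f_i$ for every $i\in X$.

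The market \emph{implements} $\Gamma$ \emph{under} \WPDA{} if \WPDA{} matches $w^*$ with $f^*$ in $\I_X$ exactly when $X\in\Gamma$. Implementation under \FPDA{} is defined in the same way. The market implements $\Gamma$ \emph{existentially} if the pair lies in some stable matching of $\I_X$ exactly when $X\in\Gamma$. This last objective is the one studied in~\cite{GNSV24}.

Every rule can be implemented if the expansions are large enough.

\begin{proposition}\label{prop:upper}
Let $\Gamma$ consist of the supersets of the members of a family $\mathcal{S}$. Then $\Gamma$ can be implemented in all three senses with $m_i=|\{S\in\mathcal{S}:i\in S\}|\le2^k$.
\end{proposition}
\begin{proof}
For $S\in\mathcal{S}$, create a firm $g_S$ of capacity one that lists workers $w_{S,i}$ for $i\in S$, followed by a worker $u_S$. Firm $f_i$ starts with capacity zero and lists the workers $w_{S,i}$. Firm $f^*$ has capacity $|\mathcal{S}|$ and lists all the workers $u_S$, followed by $w^*$. Worker $w_{S,i}$ has the list $f_i\succ g_S$, worker $u_S$ has the list $g_S\succ f^*$, and $w^*$ lists only $f^*$. In every stable matching of $\I_X$, worker $w_{S,i}$ joins $f_i$ exactly when $i\in X$. So $g_S$ hires $u_S$ exactly when $S\subseteq X$, and $f^*$ has room for $w^*$ exactly when this happens for some $S$.
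\end{proof}

The main result of this section is that exponentially many seats cannot be avoided.

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$, there is a rule on $k$ firms such that every market that implements it, under \WPDA{}, under \FPDA{} or existentially, has $m_i>2^{k/262}$ for some $i$.
\end{theorem}

\subsection*{From Pairs to Tests}

From now on the scenarios are the subsets of $[k]$, and $\Omega_i$ is the set of scenarios that contain $i$. The law speaks about vacancies and employment. Shortening some lists turns it into a statement about a pair.

\begin{lemma}\label{lem:pair}
If a market implements $\Gamma$ in any of the three senses, then every test $\varphi$ satisfies
\[
\varphi(\Gamma)\le\sum_{i\in[k]}m_i\,\varphi(\Omega_i).
\]
\end{lemma}
\begin{proof}
The capacity of $f_i$ is a constant plus $m_i\one_{\Omega_i}$, so the right side equals $\sum_f\ph(c_f)$. Note also that $[k]\in\Gamma$. By Proposition~\ref{prop:classical}(c), if $\Gamma$ is implemented under one of the two algorithms, then that algorithm gives $w^*$ no firm better than $f^*$ in any $\I_X$.

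\emph{Under} \WPDA{}. Here $X\in\Gamma$ exactly when $f^*$ never rejects $w^*$. Delete the firms below $f^*$ from her list. The algorithm runs as before unless $f^*$ rejects her, and in that case she stays unemployed. So $E_{w^*}=\Gamma$ in the shortened market, and Theorem~\ref{thm:law} gives the claim.

\emph{Under} \FPDA{}. Here $X\in\Gamma$ exactly when $f^*$ proposes to $w^*$. Form a shortened market by deleting $w^*$ and all workers below her from the list of $f^*$. By Proposition~\ref{prop:classical}(a), we may begin the run on $\I_X$ with a complete run on the shortened market. After that, either $f^*$ is saturated and the algorithm stops, or $f^*$ proposes to $w^*$. So $\Gamma=\{v_{f^*}\ge1\}$ in the shortened market. Hence $\varphi(\Gamma)\le\ph(v_{f^*})$, and Theorem~\ref{thm:law} gives the claim.

\emph{Existentially.} We use the truncation of~\cite{BBHN21,GNSV24}. Let $DW$ be the set of workers that $f^*$ prefers to $w^*$, and $DF$ the set of firms that $w^*$ prefers to $f^*$. Obtain $\I'_X$ from $\I_X$ as follows. Remove $w^*$, and replace the capacity of $f^*$ by $c'_{f^*}=\max\{c_{f^*}-1,0\}$. Delete the firms below $f^*$ from the lists of the workers in $DW$, and the workers below $w^*$ from the lists of the firms in $DF$.

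Let $S=\{c_{f^*}\ge1\}$. The pair lies in a stable matching of $\I_X$ exactly when $X\in S$ and the stable matchings of $\I'_X$ employ all of $DW$ and saturate all of $DF$ (Lemma~\ref{lem:trunc} in the appendix). Since $[k]\in\Gamma$, the firms in $DF$ are saturated in $\I'_{[k]}$. By Example~\ref{ex:two}, they are saturated in every $\I'_X$. Thus $\Gamma=S\cap\bigcap_{w\in DW}E_w$, where $E_w$ refers to the markets $\I'_X$. Tests satisfy $\varphi(A\cap B)\le\varphi(A)+\varphi(B)$, so Theorem~\ref{thm:law} gives
\[
\varphi(\Gamma)\le\varphi(S)+\sum_{w\in DW}\varphi(E_w)\le\varphi(S)+\ph(c'_{f^*})+\sum_{f\ne f^*}\ph(c_f)=\sum_f\ph(c_f).\qedhere
\]
\end{proof}

Our tests come from Razborov's rank measure~\cite{R90,R92}. A \emph{matrix for} $\Gamma$ is a real matrix $M$ in which each row is tagged with a scenario in $\Gamma$ and each column with a scenario outside $\Gamma$. Tags may repeat. For $A\subseteq\Omega$, let $\varphi_M(A)$ be the rank of the submatrix formed by the rows with tags in $A$ and the columns with tags outside $A$. In particular, $\varphi_M(\Gamma)=\rank M$.

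\begin{lemma}[\cite{R92}]\label{lem:rank}
The function $\varphi_M$ is a test.
\end{lemma}
\begin{proof}
It is nonnegative and vanishes on $\emptyset$ and $\Omega$. Let $L(A)$ be the span of the rows with tags in $A$ together with the unit vectors of the columns with tags in $A$. Then $L(A\cup B)=L(A)+L(B)$ and $L(A\cap B)\subseteq L(A)\cap L(B)$, so $\dim L$ is submodular. The difference $\dim L(A)-\varphi_M(A)$ is the number of columns with tags in $A$, which is additive in $A$.
\end{proof}

\subsection*{Warmup: The Triangle Rule}

\begin{example}[A monotone rule that single seats cannot implement]\label{ex:triangle}
Index the firms by the edges of the complete graph on $\lambda\ge3$ vertices, and let $\Gamma$ consist of the edge sets that contain a triangle. Take a row for each triangle $abc$, tagged with its three edges. Take a column for each $y\in\{\pm1\}^\lambda$, tagged with the set of edges whose ends have different signs. That set is bipartite, so it is not in $\Gamma$. The entry of $M$ is the majority sign
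\[
\tfrac12\,(y_a+y_b+y_c-y_ay_by_c).
\]
Distinct multilinear monomials are linearly independent functions of $y$, and each row has its own cubic monomial. Hence $\rank M=\binom\lambda3$.

Now fix an edge $i=ab$. If it is missing from the tag of a column, then $y_a=y_b$, and every triangle through $ab$ has the entry $y_a$ in that column. So $\varphi_M(\Omega_i)\le1$, and Lemma~\ref{lem:pair} gives
\[
\sum_im_i\ge\binom\lambda3 .
\]
Proposition~\ref{prop:upper} achieves $3\binom\lambda3$, so the bound is tight up to a factor of three. For $\lambda=6$, the fifteen firms need at least twenty seats in total, as claimed in the introduction.
\end{example}

\subsection*{An Exponential Lower Bound}

The hard rule is a monotone satisfiability function whose negative instances are contradictory parity constraints on a graph, as in~\cite{GP18}. The matrix is of the pattern type used in~\cite{RPRC16,PR17}. We write it as a signed sum over the vertex sets of less than half the size of the graph. On the submatrix of any one firm, all terms cancel except those of the largest sets. These terms have small rank if the corresponding cuts are large, so we first choose a suitable graph.

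For a set $U$ of vertices of a multigraph, let $\partial U$ be the set of edges with exactly one end in $U$. A loop counts twice towards the degree of its vertex.

\begin{lemma}\label{lem:graph}
For every odd $n=2r+1\ge3$, there is a connected $6$-regular multigraph on $n$ vertices with
\[
Z:=\sum_{|U|=r}2^{-|\partial U|}=O\big((27/32)^n\big).
\]
\end{lemma}
\begin{proof}
Give each vertex six half-edges, and pair the $6n$ half-edges uniformly at random. Fix a set $U$ of $s$ vertices. By symmetry, $|\partial U|$ is distributed as the number of pairs of a fixed pairing that are split by a uniformly random set of $6s$ half-edges.

For a fixed pairing, the sum of $2^{-(\text{number of split pairs})}$ over all sets of half-edges is $(1+1+\frac12+\frac12)^{3n}=27^n$. Therefore
\[
\mathbb{E}[Z]\le27^n\binom nr\Big/\binom{6n}{6r}=O\big((27/32)^n\big),
\]
since $\binom nr=\Theta(2^n/\sqrt n)$ and $\binom{6n}{6r}=\binom{6n}{3n-3}=\Theta(64^n/\sqrt n)$.

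The probability that $\partial U=\emptyset$ is $\binom{3n}{3s}/\binom{6n}{6s}\le\binom{3n}{3s}^{-1}\le\binom ns^{-3}$. So the multigraph is disconnected with probability at most $\sum_{s=1}^r\binom ns^{-2}\le r/n^2<1/2$. By Markov's inequality, $Z>2\,\mathbb{E}[Z]$ with probability at most $1/2$. Some pairing avoids both events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=2r+1$ be the largest odd number with $64n\le k$. Let $(V,E)$ be the multigraph of Lemma~\ref{lem:graph}, so that $|E|=3n$. Write $e(v,1),\dots,e(v,6)$ for the edges at $v$, with a loop listed twice.

\emph{The rule.} Index $64n$ of the firms by the pairs $(v,\alpha)$ with $v\in V$ and $\alpha\in\{0,1\}^6$. For $x\in\{0,1\}^E$, put
\[
X_x=\big\{\big(v,(x_{e(v,1)},\dots,x_{e(v,6)})\big):v\in V\big\}.
\]
Let $\Gamma$ consist of the subsets of $[k]$ that contain some $X_x$.

\emph{The matrix.} Take a row for each $x$, tagged with $X_x$. Take a column for each $y\in\{\pm1\}^{E\times\{0,1\}}$, tagged with
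\[
Y_y=\Big\{(v,\alpha):\prod_{j=1}^6y_{e(v,j),\alpha_j}=-1\Big\}.
\]
For a row $x$ and a column $y$, write $\sigma_e=y_{e,x_e}$ and $z_v=\prod_{j=1}^6\sigma_{e(v,j)}$. Each edge has two ends, so $\prod_vz_v=1$. As $n$ is odd, some $z_v$ equals $1$, and hence $X_x\not\subseteq Y_y$. This holds for every $x$, so $Y_y\notin\Gamma$. For $U\subseteq V$, define
\[
M_U[x,y]=\prod_{e\notin\partial U}\sigma_e=\prod_{e\in E}\sigma_e\prod_{v\in U}z_v,
\qquad\text{and put}\qquad
M=\sum_{|U|\le r}(-1)^{|U|}M_U .
\]
Then $M$ is a matrix for $\Gamma$.

\emph{The whole matrix has full row rank.} Regard row $x$ as a multilinear polynomial in $y$. The term of $U=\emptyset$ is the monomial $\prod_ey_{e,x_e}$, which has degree $3n$ and determines $x$. The graph is connected, so every other $U$ in the sum has $\partial U\ne\emptyset$ and contributes a monomial of lower degree. The rows are therefore linearly independent, and $\varphi_M(\Gamma)=2^{3n}$.

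\emph{The submatrix of each firm has small rank.} Let $i=(v,\alpha)$. If $i\in X_x$ and $i\notin Y_y$, then $z_v=1$. So on the submatrix that defines $\varphi_M(\Omega_i)$, we have $M_{U\cup\{v\}}=M_U$ for every $U$ not containing $v$. These two terms have opposite signs and cancel whenever $|U|<r$. Only the terms with $|U|=r$ and $v\notin U$ remain. Row $x$ of $M_U$ does not depend on the bits $x_e$ with $e\in\partial U$, so $\rank M_U\le2^{3n-|\partial U|}$. Hence
\[
\varphi_M(\Omega_i)\le2^{3n}Z .
\]
The other $k-64n$ indices occur in the tag of no row, so $\varphi_M(\Omega_i)=0$ for them.

\emph{Conclusion.} Lemmas~\ref{lem:pair} and~\ref{lem:rank} give $\sum_im_i\ge1/Z$. We have $n>k/64-2$ and $\frac1{64}\log_2\frac{32}{27}>\frac1{261.2}$, so $Z=O(2^{-k/261.2})$. For large $k$ this yields
\begin{equation}\label{eq:Z}
2^{k/262}\,kZ<1,
\end{equation}
and so $\max_im_i\ge1/(kZ)>2^{k/262}$.
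\end{proof}

The same example shows that the inequalities in Theorem~\ref{thm:complete} cannot be replaced by conditions that each involve few scenarios.

\begin{corollary}\label{cor:local}
For every sufficiently large $k$, there is a table with $k$ observed firms and one group that has no realizable multiple, although its restriction to any set of at most $2^{k/262}$ scenarios is realizable.
\end{corollary}
\begin{proof}
Let $m=\lfloor2^{k/262}\rfloor$ and let $\Gamma$ be the rule above. Put $c_i=h_i=m\one_{\Omega_i}$ and $e_1=\one_\Gamma$. By \eqref{eq:Z}, the test $\varphi_M$ violates \eqref{eq:table}. Given at most $m$ scenarios, let $\mathcal{S}$ consist of those that lie in $\Gamma$. Build the market of Proposition~\ref{prop:upper} from $\mathcal{S}$, which may be empty, and put $G_1=\{w^*\}$. Extend the list of each $f_i$ to length $m$ with new workers who list only $f_i$. This market realizes the table on the given scenarios.
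\end{proof}

\section{Capacity Constraints v/s Matroid Constraints}\label{sec:matroid}

We now let the single firm $f^*$ have a matroid on its list in place of a capacity, as in Fleiner's model~\cite{F03}. Its workers must form an independent set. It is willing to block with $w$ if $w$ is not spanned by those of its workers that it prefers to her. A uniform matroid gives back the usual definition.

\begin{proposition}\label{prop:matroid}
For every rule $\Gamma$ on $k$ firms, there is a market with $m_1=\dots=m_k=k$, in which only $f^*$ has a matroid constraint, such that each $\I_X$ has a unique stable matching, and this matching contains $(w^*,f^*)$ exactly when $X\in\Gamma$.
\end{proposition}

The proof uses the polymatroid with which Csirmaz~\cite{C97} showed the limits of entropy bounds in secret sharing. We also need Helgason's theorem~\cite{H74}: if $\rho$ is an integer-valued, nondecreasing, submodular set function with $\rho(\emptyset)=0$, then there is a matroid on a disjoint union of sets $W_i$ of sizes $\rho(\{i\})$ in which $\bigcup_{i\in A}W_i$ has rank $\rho(A)$ for every $A$.

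\begin{proof}
For $A\subseteq[k]$, let $\iota(A)=1$ if $[k]\setminus A\in\Gamma$ and $\iota(A)=0$ otherwise. Then $\iota$ is nonincreasing and $\iota(\emptyset)=1$. On the subsets of $[k]\cup\{*\}$, define
\[
\rho(A)=\sum_{j=0}^{|A|-1}(k-j),\qquad\rho(A\cup\{*\})=\rho(A)+\iota(A).
\]
Adding an element of $[k]$ raises the sum by at least one and lowers $\iota$ by at most one, so $\rho$ is nondecreasing. It suffices to check submodularity for two added elements. For distinct $i,j\in[k]\setminus A$, the sum satisfies the inequality with slack one, while
\[
\iota(A\cup\{i,j\})+\iota(A)\le\iota(A\cup\{i\})+\iota(A\cup\{j\})+1 .
\]
For the elements $i$ and $*$, the inequality says that $\iota(A\cup\{i\})\le\iota(A)$.

Helgason's theorem gives a matroid on sets $W_1,\dots,W_k$ of $k$ workers each and one further worker $w^*$. Give it to $f^*$, which ranks $w^*$ last. Firm $f_i$ starts with capacity zero and lists $W_i$. The members of $W_i$ have the list $f_i\succ f^*$, and $w^*$ lists only $f^*$.

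A matching of $\I_X$ is stable exactly when two conditions hold. Each $f_i$ with $i\in X$ hires all of $W_i$, and $f^*$ hires each remaining worker if and only if she is not spanned by the better workers it hires. So $f^*$ hires the greedy basis of the remaining workers. This basis contains $w^*$ exactly when $\iota([k]\setminus X)=1$, that is, when $X\in\Gamma$.
\end{proof}

\begin{remark}\label{rem:subs}
With a general choice function at $f^*$, one seat per firm suffices. Replace each $W_i$ by a single worker $w_i$. From a set $T$ of applicants, let $f^*$ keep every $w_i\in T$, and keep $w^*\in T$ exactly when $\{i:w_i\notin T\}\in\Gamma$. A rejected applicant stays rejected when $T$ grows, and the number of chosen applicants never falls. So this choice function is substitutable and size monotone. In $\I_X$ the workers $w_i$ with $i\notin X$ join $f^*$, which therefore hires $w^*$ exactly when $X\in\Gamma$. Thus Theorem~\ref{thm:law} does not follow from substitutability and size monotonicity.
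\end{remark}

\section{Concluding Remarks}

Under responsive preferences, the numbers of hires and of employed workers obey one inequality for each submodular test. Together with the peak, these inequalities describe every possible response to capacity changes up to scaling. They force exponentially large expansions for some monotone rules, whereas a single matroid constraint brings the requirement down to $k$ seats per firm.

\paragraph{Future Work.} Theorem~\ref{thm:complete} gives no useful bound on the multiplier $t$, and we do not claim that it can be taken to be one. It would be good to know how large it must be, and how hard it is to decide whether a table passes all tests. The theorem also concerns counts only, which leaves open a characterization of who is matched with whom. Finally, the best exponent in Theorem~\ref{thm:lower} lies between $1/262$ and $1$, and we do not know its value.

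\appendix
\section{Omitted Material from Section~\ref{sec:lower}}

The next lemma underlies the pair-matching algorithms of~\cite{BBHN21,GNSV24}. We use the notation from the existential case of Lemma~\ref{lem:pair}. Deleting an agent from a list makes the pair unacceptable to both sides.

\begin{lemma}\label{lem:trunc}
Suppose that $f^*$ has positive capacity in $\I_X$. Then $(w^*,f^*)$ lies in a stable matching of $\I_X$ if and only if some stable matching of $\I'_X$, and hence every one, employs all of $DW$ and saturates all of $DF$.
\end{lemma}
\begin{proof}
Call a matching \emph{protected} if every worker in $DW$ has $f^*$ or a better firm, and every firm in $DF$ is saturated with workers it prefers to $w^*$.

A stable matching $\mu$ of $\I_X$ that contains $(w^*,f^*)$ is protected, since otherwise $f^*$ or $w^*$ would be in a blocking pair. So $\mu'=\mu\setminus\{(w^*,f^*)\}$ uses no deleted pair. It is a matching of $\I'_X$ that employs $DW$ and saturates $DF$. A pair that blocks $\mu'$ in $\I'_X$ would block $\mu$ in $\I_X$, so $\mu'$ is stable.

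Conversely, let $\mu'$ be a stable matching of $\I'_X$ that employs $DW$ and saturates $DF$. Then $\mu=\mu'\cup\{(w^*,f^*)\}$ is a protected matching of $\I_X$. Hence it is not blocked by a pair containing $w^*$, by a deleted pair, or by a pair $(w,f^*)$ with $w\in DW$. Any other blocking pair would also block $\mu'$. For a pair $(w,f^*)$ this holds because $f^*$ prefers $w^*$ to $w$, so the worker it would give up, if any, is not $w^*$. Thus $\mu$ is stable.

The words ``and hence every one'' follow from Proposition~\ref{prop:classical}(b).
\end{proof}

\end{document}
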